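\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{\textbf{The Relevance of Random Learning Machines}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relevance of a learning machine is the entropy of its energy distribution. Duranthon, Marsili and Xie conjectured that the spin glass with $n$ spins and random couplings $\pm c/\sqrt n$ has relevance asymptotic to $\log n$. We prove this for every finite $c>0$, including the whole glassy phase, with an error of order one. The upper bound comes from a general fact: centred Gaussian weights, seen from a state drawn from the Gibbs distribution, have a strongly log-concave law. From it we also derive that {\em i)} in any machine of $\pm1$ spins with independent centred Gaussian weights, whatever the architecture and the variances, the mean heat capacity is at most twice the mean entropy deficit; {\em ii)} this determines the asymptotically optimal trade-off between resolution and relevance in that class, which the random energy model attains; and {\em iii)} if such a machine has $N$ units and total weight variance $O(N)$, training that moves the law of the weights by $I$ nats leaves every layer with mean relevance at most $\frac12\log N+\frac12\log(1+I)+O(1)$, at fixed precision.
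\end{abstract}

\section{Introduction}

Learning machines are often compared with spin glasses, since both have many interactions of either sign and a rugged energy landscape. Trained machines, like models inferred from biological data, also display very broad distributions of energies \cite{MB,CJMRS,MR}. This is usually read as a trace of the structure in the data. The reading is justified only if disorder and frustration cannot produce the same effect on their own. The question is hardest in a glassy phase, which has many competing states and is believed to be marginally stable at all low temperatures.

Duranthon, Marsili and Xie \cite{DMX} gave this question a quantitative form. Let $p(\bs)$ be the distribution of an internal state $\bs\in\{\pm1\}^n$, and let $E_{\bs}=-\log p(\bs)$ be its {\em energy}. The {\em resolution} and the {\em relevance} are
\begin{equation}
H[\bs]=\av{E},\qquad H[E]=-\sum_E p(E)\log p(E),
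\end{equation}
where $p(E)$ is the total probability of the states with energy $E$. For continuous weights one uses $H_\Delta[E]$, the entropy of the energy rounded to a multiple of $\Delta$. At fixed $\Delta$, an ideal learning machine has relevance $\log n+O(1)$, whereas a machine whose states are Gaussian has $\frac12\log n+O(1)$ \cite{DMX}. For the Sherrington--Kirkpatrick (SK) model \cite{SK} with couplings $\pm c/\sqrt n$ and $c$ finite, Ref.~\cite{DMX} conjectures that
\begin{equation}\label{conj}
h_E=\frac{H[E]}{\log n}\longrightarrow 1 ,
\end{equation}
on the basis of a scaling argument and of enumerations up to $n=28$.

Eq.~(\ref{conj}) requires control of two scales: the width $\sqrt n$ of the energy distribution, and the spacing $1/\sqrt n$ of its levels. At high temperature, fluctuations are well understood \cite{ALR,CN}, and local limit theorems for energy windows have recently been proved up to the static transition \cite{Zeros}. At low temperature, convexity of $\log Z$ bounds the width after an average over the temperature \cite{GG}, which says nothing about a prescribed value of $c$. At a prescribed value, differentiability of the Parisi formula gives a width $o(n)$ \cite{Cha,Pan,AC}. Quantitative versions of that formula are now available \cite{AL}, but the convexity argument turns an error $n^a$ in $\log Z$ into a width $n^{(1+a)/2}$, which is too large for Eq.~(\ref{conj}).

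This paper makes two contributions. First, we prove the conjecture in the stronger form $H[E]=\log n+O(1)$, for every fixed $c>0$ (Theorem~\ref{thm:sk}). The proof uses neither the Parisi formula nor any description of the pure states.

Second, we bound the relevance that disorder can produce in an arbitrary architecture. For any system of $n$ spins with independent centred Gaussian weights, we show that
\begin{equation}\label{headline}
\EE\av{(E-\EE H[\bs])^2}\le 2\big(n\log2-\EE H[\bs]\big),
\end{equation}
where $\EE$ averages over the weights (Theorem~\ref{thm:sharp}). The interactions may be of any order and of any strength, and the constant $2$ is optimal. A related bound holds for hidden layers, when the total variance of the weights is at most proportional to the number of units. It implies that the ideal relevance can be reached only by storing an extensive amount of information in the weights (Corollary~\ref{cor:price}).

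The ingredients have a history. Nishimori \cite{Nish} used gauge transformations to bound the specific heat, on a special line of the phase diagram. We combine a gauge transformation with the convexity of $\log Z$ in the weights, and this works at every temperature. The step is elementary, but we know of no earlier use of it for the energy. Eq.~(\ref{headline}) also relies on a Gaussian convexity theorem of Chen \cite{Chen}. The passage to $\pm J$ couplings is a multiplicative form of Lindeberg's method, which was applied to the SK free energy in Ref.~\cite{CH}. The lower bound on $H[E]$ combines a decomposition into product measures, as in Ref.~\cite{BB}, with the decoupling method of quadratic Littlewood--Offord theory \cite{CTV,KS,KSSS}. The general theorems of Ref.~\cite{KS} bound point probabilities by $n^{-1+o(1)}$. We use the randomness of the couplings to reach the exact order $1/n$.

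Section~\ref{sec:gauge} derives the general inequality and Section~\ref{sec:arch} turns to specific classes of machines. Three technical steps are carried out in the Appendices.

\section{Relevance and gauge symmetry}\label{sec:gauge}

We consider a machine with $N$ spins $\sigma_i=\pm1$ and distribution
\begin{equation}
P(\bsig)=\frac{e^{U(\bsig)}}{Z},\qquad U(\bsig)=\sum_{A\in\mathcal A}J_A\sigma_A,\qquad \sigma_A=\prod_{i\in A}\sigma_i .
\end{equation}
The {\em architecture} $\mathcal A$ is any family of non-empty sets of spins. Singletons carry biases and pairs carry couplings. The representation $\bs$ is the state of a fixed set of $n\le N$ spins, such as a hidden layer. Its energy is
\begin{equation}
E_{\bs}=\log Z-L(\bs),\qquad L(\bs)=\log\sum_{\bsig\text{ extending }\bs}e^{U(\bsig)} .
\end{equation}
If $n=N$, then $L=U$. Brackets $\av{\cdot}$ denote averages over $P$ at fixed weights, and $\EE$ and $\PP$ refer to the weights.

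We call the machine {\em random} if the weights are independent and symmetric, and each is either Gaussian or bounded, $|J_A|\le a_A$. We set
\begin{equation}
V=\sum_A\EE J_A^2,\qquad a=\max_A a_A,\qquad \kappa=\sum_A a_A^4 ,
\end{equation}
with $a_A=0$ for Gaussian weights. Fully connected, restricted and deep Boltzmann machines with couplings of order $N^{-1/2}$ and Gaussian biases of order one have $V=O(N)$ and $\kappa=O(1)$.

The width of a distribution controls its relevance. For any real $x$,
\begin{equation}\label{ent}
H_\Delta[E]\le\log\left[2e\left(\frac{\av{|E-x|}}{\Delta}+1\right)\right],\qquad
H_\Delta[E]\le\log\left[\sqrt{2\pi e}\left(\frac{\av{(E-x)^2}^{1/2}}{\Delta}+1\right)\right].
\end{equation}
To see this, add an independent uniform variable on $(-\frac12,\frac12)$ to the index of the bin. The sum has differential entropy $H_\Delta[E]$ and lies within $1$ of $E/\Delta$. The two bounds are then the maximum entropy properties of the Laplace and normal laws.

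The main idea is to exchange the roles of states and weights. We fix the sampled state to be $\one=(1,\dots,1)$ by a gauge transformation, and study the law that this induces on the weights.

\begin{lemma}\label{lem:gauge}
Let $J_A=\sqrt{v_A}\,g_A$, where $g$ has the standard Gaussian law $\gamma$. Draw $g$, then draw $\bsig$ from $P_g$, and set $\tilde g_A=g_A\sigma_A$. Then $Z_g=Z_{\tilde g}$ and $L_g(\bs)=L_{\tilde g}(\one)$. The vector $\tilde g$ has the law
\begin{equation}\label{nu}
\nu(dg)=e^{-F(g)}\gamma(dg),\qquad F(g)=\log Z_g-U_g(\one)-N\log2 ,
\end{equation}
and $F$ is smooth, Lipschitz and convex.
\end{lemma}

\begin{proof}
For every $\bsig'$ we have $U_g(\bsig\bsig')=U_{\tilde g}(\bsig')$, where the product is taken spin by spin. Summing over $\bsig'$ gives the identities for $Z$ and $L$, and hence $P_g(\bsig)=P_{\tilde g}(\one)$. For fixed $\bsig$, the map $g\mapsto\tilde g$ preserves $\gamma$. So, for bounded $f$,
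\[
\EE\av{f(\tilde g)}=\sum_{\bsig}\int f(\tilde g)P_{\tilde g}(\one)\,\gamma(dg)=2^N\!\int f(g)P_g(\one)\,\gamma(dg).
\]
This is Eq.~(\ref{nu}). Finally, $U_g(\one)$ is linear in $g$, and $\log Z_g$ is the logarithm of a finite sum of exponentials of linear functions.
\end{proof}

However rugged $P$ may be, the law $\nu$ is thus more log-concave than a standard Gaussian. By the Bakry--\'Emery criterion and Herbst's argument \cite[Ch.~5]{Led}, such a law satisfies
\begin{equation}\label{herbst}
\int e^{\lambda(f-\int f d\nu)}\,d\nu\le e^{\lambda^2\ell^2/2}
\end{equation}
for every $\ell$-Lipschitz function $f$ and every real $\lambda$.

\begin{theorem}\label{thm:layer}
There is an absolute constant $C_0$ with the following property. For every random machine and every choice of the representation $\bs$, there is a non-random number $\mu$ such that
\begin{equation}\label{mgf}
\EE\av{e^{\lambda(L-\mu)}}\le\exp\left[\frac{\lambda^2V}{2}+C_0(1+|\lambda|)^4\kappa\right]
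\end{equation}
for all real $\lambda$ with $(1+|\lambda|)a\le1$. If all the weights are Gaussian, then $\mu=\EE\av{L}$ and $\EE\av{(L-\mu)^2}\le V$.
\end{theorem}

\begin{proof}
Suppose first that the weights are Gaussian. The derivative of $L_g(\one)$ with respect to $g_A$ is $\sqrt{v_A}$ times a conditional average of $\sigma_A$. So $L_g(\one)$ is $\sqrt V$-Lipschitz, and Lemma~\ref{lem:gauge} with Eq.~(\ref{herbst}) gives Eq.~(\ref{mgf}). Expanding at $\lambda=0$ gives the variance bound.

In general, replace the bounded weights, one at a time, by centred Gaussians of the same variance. Appendix~\ref{app:lind} shows that $\EE\av{e^{\lambda L}}$ before the replacement of $J_A$ is at most $1+C_0(1+|\lambda|)^4a_A^4$ times its value afterwards. Multiplying these factors proves Eq.~(\ref{mgf}), with $\mu$ the mean of $L$ in the Gaussian machine.
\end{proof}

Since Eq.~(\ref{mgf}) controls rare samples of the weights, it also constrains trained machines. We view the random machine as the initial condition. Training produces a new law $Q$ for the weights, whose randomness may come from the data, the algorithm and the initial condition.

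\begin{corollary}\label{cor:price}
Consider a random machine with $V\le KN$, $\kappa\le K$ and $a\le\frac12$. Let $Q$ be any law on its weights, and let $I$ be the relative entropy of $Q$ with respect to their original law. Then every representation $\bs$ satisfies
\begin{equation}\label{price}
\EE_Q H_\Delta[E]\le\tfrac12\log N+\tfrac12\log(1+I)+C(K,\Delta).
\end{equation}
\end{corollary}

\begin{proof}
Put $m=\av{|L-\mu|}$. For $0<\lambda\le1$, the entropy inequality, Jensen's inequality and Eq.~(\ref{mgf}) give
\[
\lambda\,\EE_Q m\le I+\log\EE e^{\lambda m}\le I+\log2+\tfrac12\lambda^2KN+16C_0K .
\]
If $1+I\le N$, take $\lambda^2=(1+I)/N$, so that $\EE_Qm\le C(K)\sqrt{N(1+I)}$. Now use the first bound in Eq.~(\ref{ent}) with $x=\log Z-\mu$, and concavity of the logarithm. If $1+I>N$, use the same bound with $x=0$ and $\av{E}\le N\log2\le\sqrt{N(1+I)}$.
\end{proof}

With $I=0$, this says that no layer of such a machine exceeds, before training, half of the ideal relevance $\log N$ by more than a constant. Coming within a constant of $\log N$ requires $I$ to be at least of order $N$.

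\section{Exploring random architectures}\label{sec:arch}

In this Section the representation consists of all the spins, so $N=n$ and $L=U$.

\subsection{Gaussian weights obey a sharp trade-off}

The bound $V$ of Theorem~\ref{thm:layer} deteriorates as the weights grow. This can be avoided, because the function $F$ in Eq.~(\ref{nu}) is now the energy itself, up to the constant $n\log2$.

\begin{theorem}\label{thm:sharp}
Take any architecture on $n$ spins, with independent centred Gaussian weights of arbitrary variances. Let $\bar H=\EE H[\bs]$, and let $D=n\log2-\bar H$ be the entropy deficit. Then, for all $\lambda>-1$,
\begin{equation}\label{sharp}
\EE\av{e^{-\lambda(E-\bar H)}}\le e^{\lambda^2D},\qquad \EE\av{(E-\bar H)^2}\le2D .
\end{equation}
Fix $\Delta>0$ and $0<h_s<1$. Every sequence of such machines with $\bar H=(h_s+o(1))\,n\log2$ satisfies
\begin{equation}\label{curve}
\EE H_\Delta[E]\le\frac12\log\frac{4\pi e\,(1-h_s)\,n\log2}{\Delta^2}+o(1),
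\end{equation}
and there is a sequence for which equality holds.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gauge}, the law of $E-n\log2$ under $\EE\av{\cdot}$ is the law of $F$ under $\nu$. For $\alpha>0$ define
\[
\psi(\alpha)=-\frac1\alpha\log\int e^{-\alpha F}d\gamma .
\]
Since $F$ is convex, $\psi$ is convex. This is a case of Chen's theorem \cite{Chen}, and it can be checked as follows. For smooth Lipschitz $F$, the variational formula of Refs.~\cite{BD,Bor} states that
\[
\psi(\alpha)=\inf_u\ \mathbf{E}\left[F\Big(W_1+\int_0^1u_t\,dt\Big)+\frac1{2\alpha}\int_0^1|u_t|^2dt\right],
\]
where $\mathbf E$ averages over a standard Brownian motion $W$, and $u$ ranges over square integrable, progressively measurable drifts. The function $|u|^2/\alpha$ is jointly convex in $(u,\alpha)$. The same is therefore true of the expectation, so its infimum over $u$ is convex in $\alpha$.

Because $\nu$ is a probability measure, $\psi(1)=0$ and $\psi'(1)=\int F\,d\nu=-D$. Convexity gives $\psi(1+\lambda)\ge-\lambda D$, that is
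\[
\log\int e^{-\lambda F}d\nu\le(1+\lambda)\lambda D .
\]
Subtracting $\lambda D$ gives the first inequality in Eq.~(\ref{sharp}). Its expansion at $\lambda=0$ gives the second. The second bound in Eq.~(\ref{ent}) and Jensen's inequality then yield
\[
\EE H_\Delta[E]\le\log\big[\sqrt{2\pi e}\,(\sqrt{2D}/\Delta+1)\big],
\]
which implies Eq.~(\ref{curve}). Appendix~\ref{app:rem} shows that the random energy model attains equality.
\end{proof}

The left side of Eq.~(\ref{headline}) is the mean heat capacity plus the sample-to-sample variance of the entropy. So no machine in this class has a mean specific heat above $2\log2$, at any size or temperature. The equality case of Eq.~(\ref{curve}) shows that the factor $2$ in Eq.~(\ref{headline}) cannot be lowered at any resolution $0<h_s<1$.

\subsection{The $\pm J$ spin glass has $h_E\to1$ at every positive temperature}

Let $G_{ij}=G_{ji}$, $i<j$, be independent uniform signs, let $G_{ii}=0$, and set
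\begin{equation}\label{SK}
p(\bs)=\frac{e^{JX(\bs)}}{Z},\qquad X(\bs)=\sum_{i<j}G_{ij}s_is_j,\qquad J=\frac c{\sqrt n}.
\end{equation}
The relevance $H[E]$ is the entropy of the integer $X$.

\begin{theorem}\label{thm:sk}
For every $B>0$ there is $C=C(B)$ such that the following hold for all large $n$.
\begin{itemize}
\item[i)] With probability at least $1-Ce^{-n}$, for all $c\in(0,B]$ at once,
\[
\max_Ep(E)\le C/n\qquad\text{and}\qquad H[E]\ge\log n-C .
\]
\item[ii)] For each $c\in(0,B]$ we have $\EE\av{(X-\av{X})^2}\le Cn^2$ and $|\EE H[E]-\log n|\le C$. Moreover,
\[
\PP\big\{H[E]>\log n+\log y+C\big\}\le Ce^{-y^2},\qquad 1\le y\le\sqrt n/2 .
\]
\item[iii)] With probability at least $1-Cn^{-2}$, for all $c\in(0,B]$ at once,
\[
H[E]\le\log n+\tfrac12\log\log n+C .
\]
\end{itemize}
In particular, $\sup_{0<c\le B}|h_E-1|\to0$ almost surely.
\end{theorem}

\begin{proof}
The bound on $p(E)$ is proved in Appendix~\ref{app:lower}. It gives {\em i)}, because $H[E]\ge-\log\max_Ep(E)$.

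For {\em ii)}, apply Theorem~\ref{thm:layer} with $a=J$, $V=\binom n2J^2$, $\kappa=\binom n2J^4$ and $\lambda=\theta/J$. If $|\theta|\le n^{-1/2}$, then $(1+|\lambda|)a\le(B+1)/\sqrt n\le1$ and $(1+|\lambda|)^4\kappa\le(B+1)^4$. So there is a non-random number $x_J$ with
\begin{equation}\label{skmgf}
\EE\av{e^{\theta(X-x_J)}}\le Ce^{\theta^2n^2/4},\qquad|\theta|\le n^{-1/2}.
\end{equation}
Taking $\theta=\pm1/n$ gives $\EE\av{(X-x_J)^2}\le Cn^2$. Put $m_J=\av{|X-x_J|}$. Eq.~(\ref{ent}), applied to $X$ with $\Delta=1$, gives
\begin{equation}\label{Hm}
H[E]\le\log[2e(m_J+1)] .
\end{equation}
Hence $\EE H[E]\le\log n+C$, and the matching lower bound follows from {\em i)}. Taking $\theta=\pm2y/n$ in Eq.~(\ref{skmgf}) and using the inequalities of Jensen and Markov, we find
\begin{equation}\label{tail}
\PP\{m_J>yn\}\le e^{-2y^2}\,\EE\av{e^{2y|X-x_J|/n}}\le Ce^{-y^2}.
\end{equation}
With Eq.~(\ref{Hm}), this completes {\em ii)}.

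For {\em iii)}, choose $O(n^{3/2})$ values $J'\in(0,B/\sqrt n]$ such that every $J$ in this interval is within $n^{-2}$ of one of them. Apply Eq.~(\ref{tail}) to each, with $y=2\sqrt{\log n}$. With probability $1-O(n^{-5/2})$, all of them satisfy $m_{J'}\le2n\sqrt{\log n}$. Since $|X|\le n^2/2$, the Gibbs distributions at $J$ and at the nearest $J'$ differ pointwise by a factor of at most $e$. So the average of $|X-x_{J'}|$ at coupling $J$ is at most $2en\sqrt{\log n}$, and Eq.~(\ref{ent}) gives {\em iii)}. The last assertion follows from {\em i)}, {\em iii)} and the Borel--Cantelli lemma.
\end{proof}

Part {\em i)} also forces the variance of $X$ to be at least of order $n^2$. For fixed $c$, the mean specific heat therefore stays between two positive constants. A bin of fixed width $\Delta$ contains $O(\sqrt n)$ levels, so {\em i)} and Corollary~\ref{cor:price} give $\EE H_\Delta[E]=\frac12\log n+O(1)$. One half of the exponent $h_E=1$ thus comes from ordinary thermal fluctuations, and the other half from the fine spacing of the levels.

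\subsection{The Ghirlanda--Guerra identities hold at rate $n^{-1/2}$}

Concentration of the energy is the input of the Ghirlanda--Guerra identities \cite{GG}. Refs.~\cite{Cha,Pan} establish them at a prescribed temperature in the limit $n\to\infty$. Theorem~\ref{thm:layer} gives an explicit error at every size. Let $R_{kl}=\bs^k\cdot\bs^l/n$ be the overlaps of independent samples from $p$.

\begin{corollary}
In Eq.~(\ref{SK}), take the $G_{ij}$, $i<j$, to be standard Gaussians. For all $c>0$, all $n,k\ge2$ and every non-random function $f(\bs^1,\dots,\bs^k)$ with $|f|\le1$,
\[
\Big|\,k\,\EE\av{fR_{1,k+1}^2}-\EE\av{f}\,\EE\av{R_{12}^2}-\sum_{l=2}^k\EE\av{fR_{1l}^2}\Big|\le\frac{\sqrt2}{c\sqrt n}.
\]
\end{corollary}

\begin{proof}
We have $\EE\,U(\bs^1)U(\bs^2)=c^2(nR_{12}^2-1)/2$ for fixed states. Gaussian integration by parts gives
\[
\EE\av{fU(\bs^1)}=\frac{c^2n}2\,\EE\av{f\Big(1+\sum_{l=2}^kR_{1l}^2-kR_{1,k+1}^2\Big)},\qquad \mu=\frac{c^2n}2\big(1-\EE\av{R_{12}^2}\big).
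\]
The quantity to be bounded is therefore $\frac2{c^2n}|\EE\av{f\,(U(\bs^1)-\mu)}|$. By Theorem~\ref{thm:layer} it is at most $\frac{2}{c^2n}\sqrt V$, and $V\le c^2n/2$.
\end{proof}

\section{Conclusion}

We have proved the conjecture of Ref.~\cite{DMX} on the relevance of spin glasses, at every fixed positive temperature. For independent centred Gaussian weights, Eq.~(\ref{curve}) gives the largest mean relevance that the full state of any architecture can have at a given resolution. This curve can serve as a null model, against which the relevance of a trained machine is compared. Under the assumptions of Corollary~\ref{cor:price}, an excess of $r$ nats over $\frac12\log N$ certifies that $1+I$ is at least of order $e^{2r}$. In this sense a high relevance is evidence of learning.

Some questions remain. We have not identified the term of order one in Theorem~\ref{thm:sk}. The theorem does not cover $J\sqrt n\to\infty$, so it does not determine the maximum over all $J$ that is computed numerically in Ref.~\cite{DMX}. We do not know whether Theorem~\ref{thm:sharp}, which places no restriction on the variances, has an analogue for hidden layers. Finally, all our upper bounds use the sign symmetry of the weights in the $\pm1$ convention. Weights with non-zero means can encode features, and they fall outside the class of random machines studied here.

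\appendix

\section{From Gaussian to bounded weights}\label{app:lind}

Write $\av{e^{\lambda L}}=\sum_{\bs}e^{(1+\lambda)L(\bs)}/Z$. Fix $\bs$ and all the weights except $J_A=x$, and let $f(x)$ be the corresponding term. Put $\ell=1+|\lambda|$, so that $\ell a_A\le1$. In this Appendix, constants are absolute.

Both $L(\bs)$ and $\log Z$ have the form $\log(b_+e^x+b_-e^{-x})$ with $b_\pm\ge0$. The first derivative of such a function is bounded by $1$, and the next three are bounded by $2$. Hence $|(\log f)'|\le2\ell$, and the next three derivatives of $\log f$ are bounded by $4\ell$. It follows that
\begin{equation}\label{fbounds}
f(x)\ge e^{-2\ell|x|}f(0),\qquad |f''''(x)|\le C\ell^4e^{2\ell|x|}f(0).
\end{equation}
Let $v=\EE J_A^2\le a_A^2$, and let $\xi$ be a centred Gaussian of variance $v$. Both $Y=J_A$ and $Y=\xi$ are symmetric, and both satisfy $\EE[Y^4e^{2\ell|Y|}]\le Ca_A^4$. In each case Taylor's formula gives
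\[
\big|\EE f(Y)-f(0)-\tfrac v2f''(0)\big|\le C\ell^4a_A^4f(0).
\]
By Eq.~(\ref{fbounds}) and Jensen's inequality, $\EE f(\xi)\ge e^{-2}f(0)$. Therefore
\[
\EE f(J_A)\le(1+C_0\ell^4a_A^4)\,\EE f(\xi).
\]
Summing over $\bs$ and averaging over the other weights gives the estimate used in Theorem~\ref{thm:layer}.

\section{The random energy model}\label{app:rem}

Let $d=(1-h_s)\log2$ and $v=2dn$. Give every non-empty set of spins a Gaussian weight of variance $2^{-n}v$. Adding to $U$ an independent Gaussian constant of the same variance does not change $p$. After this addition the $2^n$ values $U(\bs)$ are independent $\mathcal N(0,v)$ variables, which is Derrida's model \cite{Der}.

For a set $T\subset\mathbb R$, put
\[
w(T)=\frac1{\EE Z}\sum_{\bs:\,U(\bs)\in T}e^{U(\bs)},\qquad \EE Z=2^ne^{v/2}.
\]
Then $\EE w$ is the normal law $\mathcal N(v,v)$. Let $T_0=[v-n^{0.6},v+n^{0.6}]$. For $T\subset T_0$, the terms of $w(T)$ are independent, and each is at most
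\[
\frac{e^{v+n^{0.6}}}{\EE Z}=\exp\big(-h_sn\log2+n^{0.6}\big).
\]
This number therefore bounds the variance of $w(T)$. Cut $T_0$ into $O(n^4)$ intervals of length at most $n^{-3}$. Apply Chebyshev's inequality to each, with deviation $n^{-7}$, and Markov's inequality to $w(\mathbb R\setminus T_0)$. With probability $1-O(1/n)$, we find that $Z/\EE Z=1+O(n^{-3})$ and that the distribution function of $U$ under $p$ is uniformly within $O(n^{-3})$ of that of $\mathcal N(v,v)$.

On this event, every bin of width $\Delta$ has its Gaussian probability up to $O(n^{-3})$, whatever the offset of the bins. Keep only the $O(n^{0.6})$ bins that meet $T_0$. Comparison with the Riemann sum for the Gaussian entropy gives
\[
H_\Delta[E]\ge\tfrac12\log(2\pi ev/\Delta^2)-o(1).
\]
Since $H_\Delta[E]\ge0$, the same bound holds in expectation. Moreover, $E=\log Z-U=h_sn\log2+o(n)$ with probability tending to one. The variance bound in Eq.~(\ref{sharp}) then gives $\bar H=(h_s+o(1))\,n\log2$. So equality holds in Eq.~(\ref{curve}).

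\section{No energy level of the spin glass is heavy}\label{app:lower}

A {\em subcube} of dimension $k$ is the set of states obtained by fixing $n-k$ spins. We first write the Gibbs distribution as a mixture of uniform distributions on subcubes, almost all of them large. We then bound the point probabilities of $X$ on every large subcube. Throughout, $n$ is sufficiently large.

\paragraph{Decomposition into subcubes}

There is an absolute constant $K_0$ such that the operator norm of $G$ is at most $K_0\sqrt n$ with probability at least $1-4e^{-n}$ \cite[Sec.~4.4]{Ver}. Assume this event, and put $b=BK_0$.

\begin{lemma}\label{lem:cubes}
There is $\epsilon=\epsilon(B)\in(0,1)$ such that, for every $c\le B$, the distribution $p$ is a mixture of uniform distributions on subcubes, in which those of dimension less than $\epsilon n$ have total weight at most $2e^{-\epsilon n/12}$.
\end{lemma}

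\begin{proof}
The matrix $M=JG+b\,\mathrm{Id}$ has its spectrum in $[0,2b]$, and $p(\bs)\propto e^{\bs\cdot M\bs/2}$. Draw $\bs$ from $p$ and an independent standard Gaussian vector $z$. Put $u=M^{1/2}\bs+z$ and $y=M^{1/2}u$. The joint density of $(\bs,u)$ is proportional to $e^{-|u|^2/2+y\cdot\bs}$. Given $u$, the spins are thus independent, with means $\tanh y_i$. They can be generated by declaring spin $i$ free with probability $1-|\tanh y_i|$. Free spins are uniform, and the others equal the sign of $y_i$. This is the required mixture.

Except with probability $e^{-n/2}$ we have $|z|\le2\sqrt n$, and hence $|y|\le R\sqrt n$ with $R=2b+2\sqrt{2b}$. At least $3n/4$ indices then have $|y_i|\le2R$. Each of them is free with probability at least $2\epsilon$, where $2\epsilon=1-\tanh2R$. By Chernoff's bound, fewer than $\epsilon n$ are free with probability at most $e^{-\epsilon n/12}$.
\end{proof}

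\paragraph{The couplings have no resonances}

Put $\tau(t)=\min(1,t\sqrt n)$.

\begin{lemma}\label{lem:res}
For every $\epsilon\in(0,1)$ there is $\eta>0$ such that the following holds with probability at least $1-e^{-n}$. For every $w\in\{0,\pm1\}^n$ with at least $\epsilon n/8$ non-zero entries and every $t\in[1/n,\eta]$, at most $\epsilon n/6$ indices $j$ with $w_j=0$ satisfy
\begin{equation}\label{res}
|\sin(2t(Gw)_j)|<\eta\,\tau(t).
\end{equation}
\end{lemma}

\begin{proof}
Take $\eta\le1/6$. Fix $t$ and a vector $w$ with $k\ge\epsilon n/8$ non-zero entries. The variables $(Gw)_j$ with $w_j=0$ involve disjoint sets of couplings. They are independent copies of a sum $Y$ of $k$ uniform signs. The law of $Y$ lives on a lattice of spacing $2$, and its atoms are at most $k^{-1/2}$ and do not increase with $|Y|$.

Let $\omega=\pi/(2t)\ge8$ and $r=\eta\tau(t)\omega\le\omega/4$. If $|\sin2tY|<2\eta\tau(t)$, then $Y$ is within $r$ of $l\omega$ for some integer $l$. Each such window contains at most $r+1$ lattice points. For $l\ge1$, the interval $[(l-\frac34)\omega,(l-\frac14)\omega]$ contains at least $\omega/8$ lattice points. So each atom in the $l$-th window is at most $8/\omega$ times the probability of this interval. These intervals and their reflections are disjoint. Using $r\le\pi\eta\sqrt n/2$ and $t\le\eta$, we obtain
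\[
q:=\PP\{|\sin2tY|<2\eta\tau(t)\}\le(r+1)\Big(\frac1{\sqrt k}+\frac8\omega\Big)\le\frac{18\eta}{\sqrt\epsilon}+\frac1{\sqrt k}.
\]
Choose $\eta$ so small that $q^{\epsilon/6}\le e^{-4}$ for large $n$. The probability that more than $\epsilon n/6$ of the indices satisfy Eq.~(\ref{res}) with its right side doubled is then at most $2^ne^{-4n}$.

Now take a union bound over the at most $3^n$ vectors $w$ and over a grid of values of $t$ with spacing $n^{-3}$. The total is at most $(n^3+1)6^ne^{-4n}\le e^{-n}$. Moving $t$ to the nearest grid point changes each side of Eq.~(\ref{res}) by $O(n^{-2})$, while $\tau(t)\ge n^{-1/2}$. So Eq.~(\ref{res}) at $t$ implies the doubled inequality at that grid point.
\end{proof}

\paragraph{Point probabilities on a subcube}

Assume the event of Lemma~\ref{lem:res}, with $\epsilon$ from Lemma~\ref{lem:cubes}. Let $\bs$ be uniform on any subcube of dimension at least $\epsilon n$. Write $\mathbf E$ and $\mathbf P$ for averages and probabilities over its free spins, and let $\varphi(t)=\mathbf Ee^{itX}$.

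Split the free spins into two sets $S_1$ and $S_2$, each of size at least $\epsilon n/3$. Denote their states by $\bs_1$ and $\bs_2$. Let $\bs_1'$ be an independent copy of $\bs_1$, and put $w=(\bs_1-\bs_1')/2$, extended by zero outside $S_1$. Then
\[
X(\bs_1,\bs_2)-X(\bs_1',\bs_2)=2\sum_{j\in S_2}s_j(Gw)_j+\text{terms independent of }\bs_2 .
\]
By the Cauchy--Schwarz inequality,
\[
|\varphi(t)|^2\le\mathbf E_{\bs_2}\big|\mathbf E_{\bs_1}e^{itX}\big|^2\le\mathbf E_w\prod_{j\in S_2}|\cos(2t(Gw)_j)| .
\]
The number of non-zero entries of $w$ is binomial, with mean at least $\epsilon n/6$. It is at least $\epsilon n/8$ except with exponentially small probability. In that case, for $t\in[1/n,\eta]$, at least $\epsilon n/6$ indices $j\in S_2$ violate Eq.~(\ref{res}). Since $|\cos x|\le e^{-\frac12\sin^2x}$, the product is at most $\exp(-\epsilon\eta^2n\tau(t)^2/12)$. So there is $\delta=\delta(\epsilon)>0$ with
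\[
|\varphi(t)|\le e^{-\delta n^2t^2}+2e^{-\delta n},\qquad 1/n\le|t|\le\eta .
\]
The Fej\'er kernel $\eta^{-1}\int_{-\eta}^{\eta}(1-|t|/\eta)e^{itu}dt$ is non-negative and equals $1$ at $u=0$. Evaluating it at $u=X-x$ and averaging, we get for every $x$
\[
\mathbf P\{X=x\}\le\frac1\eta\int_{-\eta}^{\eta}|\varphi(t)|\,dt\le\frac{C(\epsilon)}n .
\]
By Lemma~\ref{lem:cubes}, it follows that $\max_Ep(E)\le C(\epsilon)/n+2e^{-\epsilon n/12}$. The two events assumed on $G$ do not depend on $c$, and together they fail with probability at most $5e^{-n}$. This proves part {\em i)} of Theorem~\ref{thm:sk}.

\end{document}
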